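\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\eps}{\varepsilon}

\title{Multi-agent coordination in the Vicsek model\\ is PSPACE-hard to decide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang (2004) proved that the agents of the Vicsek model reach a common heading whenever their neighbor-graphs are finally jointly connected, and they asked for conditions on the initial states instead. This paper shows that deciding coordination from the initial state is PSPACE-hard. The result concerns the noiseless planar model with $n$ identical agents and a single interaction radius, with closed or open neighborhoods and with arithmetic or circular averaging. It holds for data with $O(\log n)$ bits per coordinate, even under the promise that all initial states within distance $n^{-4}$ have the same outcome. The construction also gives an open set of initial states from which the agents coordinate, although their neighbor-graph never stops changing and is disconnected infinitely often.
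\end{abstract}

\section{Introduction}

In the model of Vicsek \emph{et al.} \cite{Vicsek}, agents move in the plane at a common speed, and each repeatedly replaces its heading by the average heading of the agents within a fixed radius. The first question about the model is which initial states lead to \emph{coordination}, that is, to a common limiting heading.

Jadbabaie, Lin, and Morse \cite{JLM} treated the sequence of neighbor-graphs as given, and proved coordination when it is periodically jointly connected. Li and Wang \cite{LW} showed that it is enough for the sequence to be finally jointly connected; see also \cite{Moreau,HB}. These hypotheses concern the whole future of a trajectory. Li and Wang therefore closed their paper with the problem of explaining how the graphs actually evolve, and of expressing conditions for coordination through the initial states. They also reported a result of Jadbabaie which suggests a simple picture: with open neighborhoods, coordination should occur exactly when the graph is eventually constant and connected.

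Later work has followed two directions. For large random populations, sufficient conditions were found by Tang and Guo \cite{TG}, Liu and Guo \cite{LG}, and Chen, Liu, and Guo \cite{CLG}. For arbitrary initial states, Chazelle \cite{Ch14} studied a variant in which velocities are averaged. He gave an example whose graph alternates forever, added a hysteresis rule to exclude such behavior, and proved that the graph then stabilizes, in the worst case after a tower-of-twos time. The relaxation bounds of Chazelle and Karntikoon \cite{CK} also use a rule that suppresses small changes of the graph. Hardness results are known for systems whose interactions can be designed freely. Influence systems with finely tuned matrices and switching rules are Turing-complete \cite{Ch12}, and convergence of majority dynamics on a directed network is PSPACE-complete \cite{CLPT}. The Vicsek model offers no such freedom: its interactions are undirected, equally weighted and fixed by planar distances, and its headings always converge. We know of no earlier hardness result for coordination in this model.

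This paper shows that the neighbor-graph of a Vicsek flock can carry out any space-bounded computation, and that the outcome can decide whether the flock coordinates. Thus coordination is PSPACE-hard to decide from the initial state, and so is the hypothesis of the theorem of Li and Wang. Unless $\mathrm{NP}=\PS$, every efficiently verifiable sufficient condition misses some states that coordinate robustly. The construction also shows that perpetual switching occurs on open sets of initial states, so the simple picture above fails for the unmodified model.

The idea is as follows. Two large groups align with each other slowly, which makes every agent attached to one of them turn by a small angle $g(t)$ per step. An agent averages headings that are one step old, so each additional edge shifts its next heading by an amount proportional to $g(t)$. A pair of agents at distance almost exactly one then acts as a relay, and suitably placed groups couple these relays by a prescribed matrix. Since $g(t)$ decays exponentially, any uncorrected error in the length of a pair would eventually dominate. We therefore let the relays recalibrate themselves while they compute. Their total activity shakes one agent, and this shaking keeps a last agent attached to the flock. If the computation accepts, the shaking stops and the last agent is lost.

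Several devices are borrowed. These are the double-rail simulation of circuits \cite{Gold}, the masking of faults by replication \cite{vN}, and the periodic zeroing of comparators used in analog circuits \cite{ET}. The observation that a converging averaging system can keep switching in a complicated way as it approaches a discontinuity appears in \cite{Ch12}.

Section 2 fixes the model. Section 3 states and proves the main theorem and derives its consequences. Section 4 discusses what remains open.

\section{The Vicsek model and its neighbor-graphs}

Agent $i\in\{1,\dots,n\}$ has position $\mathbf p_i(t)\in\mathbb R^2$ and heading $\theta_i(t)\in[0,2\pi)$ at time $t=0,1,2,\dots$ We take the speed and the interaction radius equal to $1$. Agents $i$ and $j$ are \emph{neighbors} at time $t$ if $|\mathbf p_i(t)-\mathbf p_j(t)|\le1$ (closed neighborhoods), or if this distance is less than $1$ (open neighborhoods). Let $\mathcal N_i(t)$ be the set of neighbors of $i$, including $i$ itself, and let $\sigma(t)$ be the neighbor-graph. Positions evolve as in \cite{Vicsek,LW}:
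\begin{equation}\label{eq:pos}
\mathbf p_i(t+1)=\mathbf p_i(t)+(\cos\theta_i(t),\sin\theta_i(t)).
\end{equation}
Headings evolve by the arithmetic rule of \cite{JLM,LW} or by the circular rule of \cite{Vicsek}:
\begin{equation}\label{eq:head}
\theta_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\theta_j(t)
\qquad\text{or}\qquad
\theta_i(t+1)=\arg\sum_{j\in\mathcal N_i(t)}e^{\sqrt{-1}\,\theta_j(t)}.
\end{equation}
Everything below holds for all four combinations of neighborhood and rule.

\begin{defi}{\rm
An initial state $(\mathbf p_i(0),\theta_i(0))_{i=1}^n$ \emph{coordinates} if all headings converge to the same limit. It \emph{coordinates robustly} if every state within $n^{-4}$ of it, in each of the $3n$ coordinates, coordinates.

The sequence $\sigma$ is \emph{periodically jointly connected} if, for some fixed number of steps, the union of the graphs over any interval of that length is connected. It is \emph{finally jointly connected} if the edges that occur infinitely often form a connected graph.}
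\end{defi}

\section{The complexity of multi-agent coordination}

\subsection{Preliminaries and the main theorem}

A \emph{space-bounded computation} consists of a deterministic Turing machine, an input, and a space bound written in unary. A machine that tries to exceed the bound stalls without accepting. Deciding whether such a computation accepts is PSPACE-complete, and so is the complementary problem \cite{Pap}.

A \emph{monotone network} is a finite set of Boolean gates with given initial values. Each gate is the AND or the OR of two gates, not necessarily distinct, and all gates are updated simultaneously at steps $\tau=0,1,\dots$

\begin{lemma}\label{lem:net}
From a space-bounded computation one can construct in polynomial time a monotone network with a marked gate that behaves as follows. If the computation never accepts, the gate is always true. If it accepts at step $T$, the gate is true up to some step $\tau\ge T$ and false afterwards.
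\end{lemma}
\begin{proof}
Encode configurations by bit strings, with one bit meaning ``not accepting''. Carry each bit together with its negation, so that one step of the machine is computed by a monotone circuit. Pad this circuit into layers, of depth $\Delta$, and identify its output layer with its input layer. Give each layer the values that it computes from the initial configuration. At step $\tau$ the input layer then holds configuration number $\lceil\tau/\Delta\rceil$. The marked gate is initially true and is the AND of itself and the bit ``not accepting''.
\end{proof}

\begin{thm}\label{thm:main}
From a space-bounded computation one can construct in polynomial time an initial state of $n$ agents, with rational coordinates of $O(\log n)$ bits, such that every initial state within $n^{-4}$ of it in each coordinate has the following properties.
\begin{enumerate}
\item[\rm(a)] If the computation never accepts, then the state coordinates. The graph $\sigma(t)$ is connected for every $t\not\equiv2\pmod4$, and it is disconnected for infinitely many $t$.
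\item[\rm(b)] If the computation accepts at step $T$, then $\sigma(t)$ is connected for every $t\le4T$ with $t\not\equiv2\pmod4$. From some later time on, one agent is isolated, and its heading differs from the common limit of the other headings.
\end{enumerate}
In both cases every heading converges exponentially fast, and $\sigma(t+1)\ne\sigma(t)$ for infinitely many $t$.
\end{thm}

The proof occupies the next four subsections. We first simulate the monotone network by an abstract system of relays. We then describe a flock and compute its headings under arbitrary switching. Finally we show that the switching generated by the flock itself obeys the relay equations.

\subsection{A relay system that calibrates itself}

Let $M$ be an $m\times m$ matrix. Consider sequences $x(t)\in\mathbb R^m$ and $y(t)\in\{\pm1\}^m$, $t\ge0$, with
\begin{equation}\label{eq:relay}
x(t+1)=x(t)+My(t+1)-(M+I)y(t)+\eta(t),\qquad y(t+4)=\sgn x(t).
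\end{equation}
Here $\eta(t)$ is an error, and $\sgn0$ may be either sign. We use the maximum norm and write $\bar y(t)$ for the mean of the coordinates of $y(t)$. Define $\xi$ by
\[
(\xi(4\tau),\dots,\xi(4\tau+3))=
\begin{cases}(1,-1,0,0)&\text{if the marked gate is true at step }\tau,\\
(0,0,0,0)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:relay}
From the monotone network one can construct in polynomial time integers $m\ge10^9$ and $\Lambda\le m^2$, a diagonal matrix $D$ with diagonal entries $D_c=\pm1$, an integer matrix $M$, and vectors $y(0),\dots,y(3)$ with the following properties. The matrix $DM$ is symmetric, with zero diagonal and entries of absolute value at most $20$. If \eqref{eq:relay} holds with $\|x(0)-My(0)\|\le1$, and $\|\eta\|\le1/(4\Lambda)$ at all times before $t$, then
\[
\|x(t)-My(t)\|\le9,\qquad|\bar y(t)-\xi(t)|\le10^{-5},
\]
and $y(t+1)=-y(t)$ if $4$ divides $t$.
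\end{lemma}

\begin{proof}
\emph{Cells.} Write true as $+1$ and false as $-1$. Let $\rho$ be the larger of $10^9$ and the number of gates. Put $J=10^6\rho$ and $\Lambda=\rho(\rho+1)$. We use the following cells:
\begin{itemize}
\item the gates, with the marked gate duplicated so that there are $J$ copies of it;
\item $J$ constant cells, one of which is called $e$;
\item two rings, $r_k$ ($k\in\mathbb Z_\rho$) and $r'_k$ ($k\in\mathbb Z_{\rho+1}$).
\end{itemize}
Cell $j$ is updated to the sign of a linear form $F_j$ in the cell values. For an AND gate, $F_j$ is the sum of its two inputs minus $e$; for an OR gate it is that sum plus $e$. For a constant cell it is $e$. For $r_k$ and $r_k'$ it is $r_{k-1}$ and $r'_{k-1}$, respectively.

We consider two runs, in both of which the constant cells equal $1$. In the \emph{working run} $v(\tau)$, the gates start from their given values and all ring cells equal $-1$. In the \emph{calibration run} $v'(\tau)$, all gates equal $-1$, and a ring cell equals $+1$ exactly when its index is congruent to $\tau$. In both runs $|F_j|\in\{1,3\}$, and $|F_j(v'(\tau))|$ does not depend on $\tau$.

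\emph{Replicas.} Give each cell $j$ the replicas $i=(j,\kappa)$, $1\le\kappa\le26$. There are at most $78\cdot10^6\rho\le\Lambda/2$ replicas, so we can assign them distinct even times $\tau_i\in[0,\Lambda)$. Define the linear form
\[
G_i=4F_j-F_j(v'(\tau_i))\,(r_{\tau_i}+r'_{\tau_i}+2e).
\]
Its coefficients have absolute value at most $10$. The last factor is $0$ in the working run. In the calibration run it is $4$ if $\tau\equiv\tau_i\pmod\Lambda$, and $0$ or $2$ otherwise. Hence $G_i(v'(\tau))=0$ when $\tau\equiv\tau_i\pmod\Lambda$. In every other case, in either run, $G_i$ has the sign of $F_j$ and $|G_i|\ge2$.

For $i'=(j',\kappa')$, let $W_{ii'}$ be the coefficient of cell $j'$ in $G_i$ if $\kappa'\ne\kappa$, and $0$ if $\kappa'=\kappa$. Each replica $i$ has two relays $c$, one with $D_c=1$ and one with $D_c=-1$. Let $m$ be the number of relays. For relays $c,c'$ of replicas $i,i'$, set
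\[
M_{cc'}=W_{ii'}+D_cD_{c'}W_{i'i}.
\]
Then $DM$ has the stated form. For a vector $u$ of cell values, let $\hat u$ give each relay the value of its cell. The second term of $M$ cancels between the two relays of $i'$, so
\begin{equation}\label{eq:lift}
(M\hat u)_c=50\,G_i(u).
\end{equation}

\emph{The run.} Define $y^*(4\tau),\dots,y^*(4\tau+3)$ to be $\hat v(\tau),-\hat v(\tau),\hat v'(\tau),-\hat v'(\tau)$, and start with $y(t)=y^*(t)$ for $0\le t\le3$. The offset $o=x-My$ satisfies
\[
o(t+1)=o(t)-y(t)+\eta(t).
\]
For a relay $c$ of replica $i$, put $t_k=4(\tau_i+k\Lambda)$, $k\ge0$. We prove by induction on time that $\|o\|\le9$, and that $y_c=y^*_c$ except at the times $t_k+6$ and $t_k+7$, when $y_c$ equals $\sgn o_c(t_k+2)$ and $\sgn o_c(t_k+3)$.

Let $\tau=\lfloor t/4\rfloor$. If $\tau$ is even, then $y(t)=y^*(t)$, because all exceptions occur at odd $\tau$. By \eqref{eq:lift}, $(My(t))_c$ then vanishes for $t=t_k+2,t_k+3$. At the other times it has the sign of $y_c^*(t+4)$ and absolute value at least $100$. If $\tau$ is odd, no $G_i$ vanishes, and $y(t)$ differs from $y^*(t)$ in at most the two relays of one replica. This changes $My(t)$ by at most $80$. Since $80+9<100$, the claim about $y(t+4)$ follows in both cases.

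It remains to bound $o_c$. Each block of four values of $y^*_c$ sums to zero, and the errors over $4\Lambda$ steps sum to at most $1$. Thus $|o_c(t_0)|\le2$, and
\[
\big|o_c(t_{k+1})-o_c(t_k)+\sgn o_c(t_k+2)+\sgn o_c(t_k+3)\big|\le1 .
\]
The numbers $o_c(t_k+2)$ and $o_c(t_k+3)$ are within $2$ of $o_c(t_k)$. If $|o_c(t_k)|>2$, it follows that $|o_c(t_{k+1})|\le|o_c(t_k)|-1$. Otherwise $|o_c(t_{k+1})|\le5$. So $|o_c(t_k)|\le5$ for all $k$. Before $t_0$, and between consecutive $t_k$, the partial sums of $y_c$ have absolute value at most $3$. This gives $|o_c|\le9$ and completes the induction.

No exception occurs at $t\equiv0,1\pmod4$, so $y(4\tau+1)=-y(4\tau)$. Apart from the $J$ marked and the $J$ constant cells there are at most $4\rho$ cells. Therefore $|\bar y-\xi|\le4\rho/J+4/m\le10^{-5}$.
\end{proof}

The symmetry of $DM$ is what undirected interactions will require. The signs $D_c$ let us escape the restriction that symmetric threshold networks have period at most two \cite{GO}.

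\subsection{The flock}\label{sec:flock}

Let $N$ be a large integer. In the estimates below, $O(X)$ denotes a quantity bounded by $X$ times a fixed polynomial in $m$, independently of $N$, of time and of the switching. We take $N$ to be a sufficiently large fixed power of $m$. Put
\[
R=20(m+2),\qquad\delta=10^{-4}R^{-2},\qquad\zeta=\delta^3,\qquad\eps=N^{-4},\qquad\gamma=10^{-3}.
\]
A \emph{site} $a$ of \emph{weight} $w_a$ is a group of $w_a$ agents placed at one point. We write $a\sim b$ if the sites $a$ and $b$ are neighbors, which includes the case $a=b$.

\paragraph{The machine.} The machine has a right half and a left half, whose positions are mirror images in the vertical axis. The right half consists of six clusters of sites:
\[
\begin{array}{c|l|l|c}
\text{cluster}&\text{center}&\text{labels of the sites}&\text{base weight of a site}\\\hline
K&(\tfrac12,0)&1\le k\le R&1\\
L&(\tfrac12+\cos15^\circ,\sin15^\circ)&1\le l\le R&1\\
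P&(\tfrac12+\cos75^\circ,\sin75^\circ)&(\alpha,\beta),\ 1\le\alpha,\beta\le R&w_0\\
Q&(\tfrac32,0)&(\alpha,\beta),\ 1\le\alpha\le\beta\le R&w_0\\
B&(1.05,\ 0.2)&\text{one site}&N\\
C&(0.85,\ -0.65)&\text{one site}&N^2
\end{array}
\]
The number $w_0=O(1)$ is chosen below. The machine also contains a site $S$ of weight $N^3$ at $(0,-1)$.

The centers of $KL$, $KP$, $LP$ and $KQ$ are at distance exactly $1$, and so are the centers of the two clusters $K$. Within a half, the distances for
\[
LQ,\quad BK,\ BL,\ BP,\ BQ,\ BC,\quad CK,\ CQ,\ CS
\]
are less than $0.96$, so these pairs are completely joined. All other distances between centers exceed $1.09$.

Each cluster is a clique. We place its sites so that, within a half,
\begin{equation}\label{eq:adj}
\begin{aligned}
k\sim l&\iff k\le l,&\qquad k\sim(\alpha,\beta)\in P&\iff k\le\alpha,\\
l\sim(\alpha,\beta)\in P&\iff l\le\beta,&k\sim(\alpha,\beta)\in Q&\iff\alpha\le k\le\beta .
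\end{aligned}
\end{equation}
Put site $k$ of $K$ at $(\frac12,-k\delta)$, and put site $(\alpha,\beta)$ of $Q$ at
\[
\Big(\tfrac12+\sqrt{1-(\beta-\alpha+1)^2\delta^2/4},\ -(\alpha+\beta)\delta/2\Big).
\]
Their squared distance is $1+\delta^2(k-\alpha+\frac12)(k-\beta-\frac12)$. Next let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors between the centers from $K$ to $L$, from $K$ to $P$, and from $L$ to $P$. Displace the sites of $L$ and $P$ from their centers by $\delta\mathbf b_l$ and $\delta\mathbf b_{\alpha\beta}$, where
\[
\mathbf b_l\cdot\mathbf e_1=-(l+\tfrac12)\sin15^\circ,\quad\mathbf b_l\cdot\mathbf e_3=-l,\quad
\mathbf b_{\alpha\beta}\cdot\mathbf e_2=-(\alpha+\tfrac12)\sin75^\circ,\quad\mathbf b_{\alpha\beta}\cdot\mathbf e_3=-(\beta+\tfrac12).
\]
Up to an error of at most $100R^2\delta^2=\delta/100$, the three remaining distances in \eqref{eq:adj} exceed $1$ by $\delta(k-l-\frac12)\sin15^\circ$, $\delta(k-\alpha-\frac12)\sin75^\circ$ and $\delta(l-\beta-\frac12)$. This proves \eqref{eq:adj}.

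The two agents with label $k$ in the two clusters $K$ are at distance $1$. We call this pair \emph{contact} $k$, and say that it is \emph{on} when the agents are neighbors. Every other distance in the machine differs from $1$ by at least $\delta^2/10$. We may therefore move each right endpoint by up to $2\zeta$ without affecting anything except its own contact.

Put $k_c=20(c+1)$ for $0\le c\le m$. The contacts $k_1,\dots,k_m$ are called \emph{live}; they will be the relays, and they are adjusted in Section~\ref{sec:loop}. By horizontal moves of size $\zeta$ we turn contact $k_0$ on and all remaining contacts off.

\paragraph{The weights.} Define functions on $\{1,\dots,R\}$ by
\[
f_i^\pm(k_i\pm j)=(-1)^j\binom9j\qquad(0\le i\le m,\ 0\le j\le9),
\]
and by zero elsewhere. They are ninth differences, so they are orthogonal to all polynomials of degree at most $8$. From this and from their supports,
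\begin{equation}\label{eq:stencil}
\sum_{\alpha\le k_j}f_i^+(\alpha)=\sum_{\beta\ge k_j}f_i^-(\beta)=\sum_\beta f_i^-(\beta)(\beta-k_j+1)_+=
\begin{cases}1,&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
Let $U$ and $\Gamma$ be symmetric matrices indexed by $0,\dots,m$. On the indices $1,\dots,m$ they are
\[
U=2DM,\qquad\Gamma=-D(M+I).
\]
Their remaining entries are zero, except that $U_{0c}=U_{c0}=D_c$ for $c\ge1$. The left half has the base weights. In the right half we add to the weight of site $(\alpha,\beta)$ the integer
\[
\tilde w_{(\alpha,\beta)}=\sum_{i,j}\Gamma_{ij}f_i^-(\alpha)f_j^-(\beta)\ \text{ on }P,\qquad
\tilde w_{(\alpha,\beta)}=\sum_{i<j}U_{ij}f_i^+(\alpha)f_j^-(\beta)\ \text{ on }Q.
\]
Put $\tilde w=0$ on the other clusters, and take $w_0=1+\max|\tilde w|$.

\paragraph{The rest of the flock.} Place a site $Y$ of weight $N^2$ at $(0,-1.95)$. Add a \emph{copy} of the machine, with the same weights, rotated counterclockwise about $Y$ by $120^\circ$. Write $a'$ for the copy of site $a$. In the copy we use horizontal moves of size $\zeta$, made before the rotation, to turn exactly $1+\lfloor(1-\gamma)m/2\rfloor$ contacts on and all others off.

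Place a single agent $h$ at the image of $S$ under rotation about $Y$ by $240^\circ$, that is, near $(0.823,-2.425)$. Place a single agent $z$ one unit below $h$. We call the pair $hz$ the \emph{link}.

The sites $S$, $S'$ and $h$ are at distance $0.95$ from $Y$. Seen from $Y$, the two halves of the machine lie at distance more than $1.5$ and within $38^\circ$ of the vertical. Hence the only new adjacencies are $YS$, $YS'$, $Yh$ and possibly the link, and all other new distances exceed $1.09$. Also, the copy lies to the left of abscissa $-0.5$. The whole graph is connected exactly when the link is on. The number of agents is $n=2N^3+O(N^2)$, and $n>2N^3$.

\subsection{Headings under prescribed switching}

In this subsection the live contacts and the link are switched arbitrarily, and all other adjacencies are as designed. Write $\theta_a$ for the heading of site $a$, and put
\[
\bar\theta=\frac{\theta_S+\theta_{S'}}2,\qquad V=\frac{\theta_S-\theta_{S'}}2,\qquad g=\frac VN,\qquad A=\frac g{N^6}.
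\]
It is convenient to begin before time $0$. Call a sequence of site headings \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item At time $-50$, the machine has heading $3\eps$, the copy has heading $\eps$, and $Y$ and $h$ have heading $2\eps$.
\item For every site $a\ne z$,
\begin{equation}\label{eq:rec}
\Big|\theta_a(t+1)-\frac{\sum_{b\sim a}w_b\theta_b(t)}{\sum_{b\sim a}w_b}\Big|\le10\,g(t)N^{-7}.
\end{equation}
\item Whenever the link is on, $|\theta_z-\theta_h|\le gN^{-5}$.
\end{itemize}
The lemmas below concern admissible sequences and use only the steps up to the times that they mention.

Each site of the two halves has a \emph{parent}, which is its heaviest neighbor. The parent of $C$ is $S$; that of $B$ and of the sites of $K$ and $Q$ is $C$; that of the sites of $L$ and $P$ is $B$. Let $\ell(a)\le3$ be the number of generations between $a$ and $S$.

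\begin{lemma}\label{lem:common}
At all times, $|\theta_a-\theta_S|\le2\ell(a)g$ and $|\theta_{a'}-\theta_{S'}|\le2\ell(a)g$ for all sites $a$ of the machine, and $|\theta_Y-\bar\theta|\le g$ and $|\theta_h-\bar\theta|\le2g$. Moreover,
\begin{equation}\label{eq:decay}
g(t+1)=\big(1-N^{-1}+O(N^{-2})\big)g(t).
\end{equation}
If $a,b$ are the endpoints of a contact of the machine and $t\ge-48$, then
\begin{equation}\label{eq:force}
\theta_b(t)-\theta_a(t+1)=g(t)+O(g(t)/N).
\end{equation}
In the copy the same holds with $-g(t)$ as the main term.
\end{lemma}
\begin{proof}
The inequalities hold at time $-50$. Suppose that they hold at time $t$. The neighbors of $S$ other than itself are $Y$ and the two sites $C$, so
\[
\theta_S(t+1)-\theta_S(t)=\frac{-V+O(g)}{N+3}=-g+O(g/N).
\]
Likewise $\theta_{S'}$ increases by $g+O(g/N)$, and \eqref{eq:decay} follows.

A parent carries a fraction $1-O(1/N)$ of the weight seen by its child. So the child's heading at time $t+1$ is the parent's heading at time $t$, up to $O(g/N)$. In the same way $\theta_Y(t+1)=\bar\theta(t)+O(g/N)$ and $\theta_h(t+1)=\theta_Y(t)+O(g/N)$. Therefore
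\[
|\theta_a(t+1)-\theta_S(t+1)|\le(2\ell(a)-1)g+O(g/N),
\]
and all the inequalities hold at time $t+1$. Finally, an endpoint of a contact has heading $\theta_S(t-2)+O(g/N)$ at time $t$, which gives \eqref{eq:force}.
\end{proof}

By \eqref{eq:decay}, $g$ changes by a factor $1+O(1/N)$ over any bounded number of steps. We usually omit its argument.

\begin{lemma}\label{lem:relax}
Let $a,b$ range over $O(1)$ indices. Let $c_{ab}\in\{0,1,\dots,\infty\}$ and $p_a\le7$ satisfy $p_a\le c_{ab}+p_b$, and suppose that $c_{ab}+c_{bb'}+c_{b'b''}\ge1$ for all $a,b,b',b''$. If $u=O(g)$ and
\[
|u_a(t+1)|=O\Big(\sum_bN^{-c_{ab}}|u_b(t)|+gN^{-p_a}\Big)
\]
during $21$ consecutive steps, then $u_a=O(gN^{-p_a})$ at the end of these steps.
\end{lemma}
\begin{proof}
Substitute the estimate into itself repeatedly. A source term $gN^{-p_b}$ is reached along a path of total cost at least $p_a-p_b$. The remaining terms are reached along paths of $21$ steps, which have cost at least $7$.
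\end{proof}

Let $Z_a$ be the total weight of the neighbors of $a$, not counting contacts or the link. On the sites of a half, $Z_a=N^{\mu_a}(1+O(1/N))$ and $w_a=O(N^{\omega_a})$, with the exponents below. The last two rows will be used in the next two lemmas.
\[
\begin{array}{c|cccccc}
&K&L&P&Q&B&C\\\hline
\mu&2&1&1&2&2&3\\
\omega&0&0&0&0&1&2\\\hline
p\text{ in Lemma \ref{lem:diff}}&6&4&5&6&6&7\\
p\text{ in Lemma \ref{lem:sum}}&2&3&3&4&4&5
\end{array}
\]
For $a\sim b$ in a half we use the cost $c_{ab}=\mu_a-\omega_b$. It is zero only if $b$ is the parent of $a$, so within a half there are no three consecutive steps of cost zero.

Let $s_k(t)\in\{0,1\}$ indicate whether contact $k$ of the machine is on. Write $\mathbf s=(s_{k_0},\dots,s_{k_m})$, and define
\begin{equation}\label{eq:ydef}
y_c(t)=2s_{k_c}(t-4)-1\qquad(1\le c\le m).
\end{equation}
Let $d_a$ be the heading of site $a$ in the right half minus its heading in the left half.

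\begin{lemma}\label{lem:diff}
For $t\ge0$ and $1\le c\le m$,
\[
D_c\,d_{k_c}(t)=A(t)\Big[\big(My(t+1)-(M+I)y(t)\big)_c+O(1/N)\Big].
\]
\end{lemma}

\begin{proof}
Throughout the proof, $\theta$ denotes the headings of the left half. Let $X=K\cup L\cup P\cup Q$. Say that a function on $X$ has \emph{degree at most $j$} if, on each of the four clusters, it is a polynomial of degree at most $j$ in the labels. For a function $u$ on $X$ and any site $a$ of the half, put
\[
(Eu)_a=\sum_{b\in X,\ b\sim a}\tilde w_bu_b .
\]

\emph{Step 1: $E$ annihilates functions of degree at most $8$.} By \eqref{eq:adj}, a sum over the neighbors of a site in $P$ restricts at most one of $\alpha$ and $\beta$. The sum over the other label is complete, and so it vanishes. In $Q$, the only nontrivial restriction is $\alpha\le k\le\beta$. For $i<j$, either the support of $f_i^+$ lies in $\{\alpha\le k\}$ or the support of $f_j^-$ lies in $\{\beta\ge k\}$. Thus one of the two sums is again complete.

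In particular $E1=0$, so $Z_a$ is the same in both halves. Subtracting the recursions of the two halves gives
\begin{equation}\label{eq:d}
d_a(t+1)=\frac{\sum_{b\sim a}(w_b+\tilde w_b)d_b(t)-s_a(t)d_a(t)+(E\theta)_a(t)}{Z_a+s_a(t)}+O(gN^{-7}).
\end{equation}
Here $w_b$ is the base weight, $b$ ranges over the half, and $s_a=0$ for $a\notin K$.

\emph{Step 2: expansion of $\theta$.} For $a\in X$, let $n_a$ be the total weight of its neighbors among $B$ and $C$. Thus $n_a=N$ on $L\cup P$ and $n_a=N^2+N$ on $K\cup Q$. Let $\chi_a(t+1)$ be the weighted mean heading of these neighbors at time $t$. For sequences of functions on $X$, define
\[
(Hu)_a(t+1)=\frac1{n_a}\sum_{b\in X,\ b\sim a}w_b\big(u_b(t)-u_a(t+1)\big).
\]
Then \eqref{eq:rec} reads $\theta=\chi+H\theta+\varphi+O(gN^{-7})$, where $\varphi$ is the contribution of the contacts. It vanishes off $K$, and by \eqref{eq:force},
\[
\varphi_k(t+1)=gN^{-2}s_k(t)+O(gN^{-3}).
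\]

The operator $H$ has norm $O(1/N)$ and annihilates constants. Over six consecutive times, all headings in $X$ are within $O(g)$ of one number, so $H^5\theta=O(gN^{-5})$. Iterating, we get
\[
\theta=\sum_{j=0}^4H^j\chi+\varphi+H\varphi+H^2\varphi+O(gN^{-5}).
\]
The function $\chi$ has degree $0$. The base weights are constant on each cluster, so \eqref{eq:adj} shows that $H$ raises degrees by at most $2$. By Step 1, and because $\varphi$ vanishes on $P\cup Q$,
\[
E\theta=E(H\varphi+H^2\varphi)+O(gN^{-5}).
\]

\emph{Step 3: evaluation of $E\theta$.} On $Q$ we have $H^2\varphi=O(gN^{-5})$ and
\[
(H\varphi)_{(\alpha,\beta)}(t)=gN^{-4}\sum_{\alpha\le k\le\beta}s_k(t-2)+O(gN^{-5}).
\]
On $P$, the function $H\varphi$ depends only on $\alpha$, and
\[
(H\varphi)_{(\alpha,\beta)}(t)=gN^{-3}\sum_{k\le\alpha}s_k(t-2)+O(gN^{-4}).
\]
The same formula holds on $L$, with $l$ in place of $\alpha$.

Also on $P$, the function $H^2\varphi$ is $O(gN^{-4})$. It is the sum of a function that is affine in $\beta$ for each $\alpha$, and of the term
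\[
\frac1N\sum_{l\le\beta}(H\varphi)_l(t-1)=gN^{-4}\sum_k(\beta-k+1)_+\,s_k(t-3)+O(gN^{-5}).
\]
At a site outside $L$, the sum over $\beta$ in $P$ is complete. It therefore annihilates both $H\varphi$ and the affine part. Hence $E\theta=O(gN^{-4})$ outside $L$, while $E\theta=O(gN^{-3})$ on $L$. Using \eqref{eq:stencil} we find
\begin{align}
(E\theta)_{k_c}(t)&=gN^{-4}\big(U\mathbf s(t-2)+\Gamma\mathbf s(t-3)\big)_c+O(gN^{-5}),\label{eq:EK}\\
(E\theta)_l(t)&=gN^{-3}\sum_{i,j}\Gamma_{ij}s_{k_i}(t-2)\sum_{\beta\ge l}f_j^-(\beta)+O(gN^{-4}).\notag
\end{align}
Summing the second formula and using \eqref{eq:stencil} once more,
\begin{equation}\label{eq:EL}
\sum_{l\ge k_c}(E\theta)_l(t)=gN^{-3}\big(\Gamma\mathbf s(t-2)\big)_c+O(gN^{-4}).
\end{equation}
All these formulas hold for $t\ge-40$.

\emph{Step 4: solution of \eqref{eq:d}.} Take the exponents $p$ from the table. Then $p_a-\mu_a\le4\le p_b-\omega_b$ for all $a,b$, and by Step 3 the source term in \eqref{eq:d} is $O(gN^{-p_a})$. Lemma~\ref{lem:relax} gives $d_a=O(gN^{-p_a})$ for $t\ge-19$. Inserting these bounds in \eqref{eq:d}, we obtain
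\begin{align*}
d_l(t+1)&=N^{-1}(E\theta)_l(t)+O(gN^{-5}),\\
d_k(t+1)&=N^{-2}\Big((E\theta)_k(t)+\sum_{l\ge k}d_l(t)\Big)+O(gN^{-7}).
\end{align*}
With \eqref{eq:EK} and \eqref{eq:EL}, this yields
\[
d_{k_c}(t)=gN^{-6}\big(U\mathbf s(t-3)+2\Gamma\mathbf s(t-4)\big)_c+O(gN^{-7}).
\]
Multiply by $D_c$, substitute the definitions of $U$, $\Gamma$ and $y$, and use $s_{k_0}=1$. This is the stated formula.
\end{proof}

The next lemma explains the role of the copy. It cancels the common turning of the machine, so that $h$ feels only the number of contacts that are on.

\begin{lemma}\label{lem:sum}
There is a constant $\gamma'\in[\gamma,\gamma+2/m]$ such that, for $t\ge0$,
\[
\theta_h(t+1)-\theta_h(t)=\tfrac m2A(t)\big[\bar y(t)+\gamma'+O(1/N)\big].
\]
\end{lemma}

\begin{proof}
Put $u_a=(\theta_a+\theta_{a'})/2-\bar\theta$ for the sites of the machine, so that $u_S=0$. Put $u_Y=\theta_Y-\bar\theta$ and $u_h=\theta_h-\bar\theta$. All these quantities are $O(g)$. Let $C^\pm$ be the two sites $C$, and let $s'_k$ be the state of contact $k$ in the copy. With $\Delta(t)=\bar\theta(t+1)-\bar\theta(t)$, the recursion \eqref{eq:rec} gives the following relations, each up to $O(gN^{-7})$. The right sides are evaluated at time $t$.
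\begin{align*}
\Delta(t)&=(u_{C^+}+u_{C^-}+u_Y)/(N+3),\\
u_a(t+1)&=Z_a^{-1}\Big(\sum_{b\sim a}w_bu_b+\Phi_a\Big)-\Delta\qquad(a\text{ in either half}),\\
u_Y(t+1)&=O(N^{-1}|u_Y|+N^{-3}|u_h|)-\Delta,\\
u_h(t+1)&=u_Y+O\big(N^{-2}(|u_Y|+|u_h|)\big)-\Delta .
\end{align*}
In the second line, $w_b$ is the actual weight, and the sum omits contacts. Their effect is $\Phi_a$, which vanishes off the two clusters $K$. By \eqref{eq:force}, $\Phi_k=\frac12(s_k-s_k')g+O(g/N)$. The last line uses the bound on $\theta_z-\theta_h$.

Take $p$ from the last row of the table, and put $p_Y=p_h=6$. On the halves, $p_a-\mu_a\le2\le p_b-\omega_b$. The term $\Delta$ adds steps of cost $1$ from every index to $C^\pm$ and $Y$, and $p_a\le6$ for all $a$. The only new step of cost zero goes from $h$ to $Y$. So Lemma~\ref{lem:relax} applies, and $u_a=O(gN^{-p_a})$ for $t\ge-19$.

Inserting these bounds, we find in turn
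\begin{align*}
u_k(t+1)&=\tfrac12gN^{-2}(s_k(t)-s_k')+O(gN^{-3}),\\
u_{C^\pm}(t+1)&=N^{-3}\sum_ku_k(t)+O(gN^{-6}),\\
\Delta(t)&=gN^{-6}\sum_k(s_k(t-2)-s_k')+O(gN^{-7}).
\end{align*}
The relations for $Y$ and $h$ give $\theta_h(t+2)=\bar\theta(t)+O(gN^{-7})$. Hence the increment of $\theta_h$ at time $t$ is $\Delta(t-2)+O(gN^{-7})$. Finally, $\sum_ks_k(t-4)=1+\frac m2(1+\bar y(t))$ and $\sum_ks'_k=1+\lfloor(1-\gamma)m/2\rfloor$.
\end{proof}

\subsection{Closing the loop}\label{sec:loop}

Let $\dist_c(t)$ be the length of contact $k_c$. We measure the live contacts and the link on the current scale:
\begin{equation}\label{eq:scaled}
x_c(t)=\frac{1-\dist_c(t)}{\zeta A(t)},\qquad
q(t)=\frac{1-|\mathbf p_h(t)-\mathbf p_z(t)|}{\frac m2A(t)},\qquad
\nu(t)=\frac{\theta_z(t)-\theta_h(t)}{\frac m2A(t)}.
\end{equation}
A contact or the link is on when its scaled variable is positive and off when it is negative. The convention at zero will not matter. In particular, $y(t+4)=\sgn x(t)$.

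\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The initial state.} Apply Lemmas~\ref{lem:net} and~\ref{lem:relay}, and build the flock. Run the recursion \eqref{eq:rec} without errors from time $-50$ to time $0$, with the link off. Keep the live contacts off before time $-4$. During the last four steps, switch them so that \eqref{eq:ydef} gives the vectors $y(0),\dots,y(3)$ of Lemma~\ref{lem:relay}. This defines the headings at time $0$ of all agents except $z$. By \eqref{eq:decay}, $g(t)\ge N^{-5}/2$ for $t\le0$.

Move the right endpoint of each live contact, by less than $2\zeta$, so that its height relative to the left endpoint is $-D_c\zeta$ and $x(0)=My(0)$. Choose the heading of $z$, and its position directly below $h$, so that $\nu(0)=0.2$ and $q(0)=1.1$. Round all coordinates to multiples of $N^{-13}$. The whole construction takes polynomial time and uses $O(\log n)$ bits per coordinate.

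Now take any state within $n^{-4}$ of this one. It is within $N^{-12}$ of the unrounded state. Define the heading of a site at time $0$ as the mean heading of its agents. The perturbation of these headings is an error permitted by \eqref{eq:rec} in the step from $-1$ to $0$. The quantities \eqref{eq:scaled} change by $O(1/N)$.

\emph{The induction.} We prove by induction on time that the site headings are admissible, and that all adjacencies other than the live contacts and the link are as designed. At the same time we prove that $x,y$ satisfy the hypotheses of Lemma~\ref{lem:relay}, and that $|q|,|\nu|\le3$ until the final departure of $z$. The bound on $\nu$ implies the last condition of admissibility.

Agents at one site have the same neighbors, so they have equal headings from time $1$ on. Under the arithmetic rule, \eqref{eq:rec} holds with no error. By Lemma~\ref{lem:common}, the headings in any neighborhood lie in an interval of length $3V$. Their circular mean then differs from their arithmetic mean by at most $(3V)^3/3\le9gN^{-7}$, since $V\le N^{-4}$. So \eqref{eq:rec} holds under the circular rule too. Under both rules all headings stay in $(0,4\eps)$.

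By \eqref{eq:pos}, the relative displacement of two agents in one step is
\begin{equation}\label{eq:step}
(\theta_i-\theta_j)\big((0,1)+O(\eps)\big).
\end{equation}
By \eqref{eq:decay}, $\sum_tV(t)=O(N^{-3})$. Hence all relative positions stay within $O(N^{-3})$ of their initial values, apart from that of $z$ after its departure. This is much smaller than the margins $\zeta$ and $\delta^2/10$, so the designed adjacencies persist.

\emph{The relays.} The vector from the left to the right endpoint of contact $k_c$ has length $1+O(N^{-3})$ and vertical component $-D_c\zeta+O(N^{-3})$. By \eqref{eq:step},
\[
\dist_c(t+1)-\dist_c(t)=\big(-D_c\zeta+O(N^{-3})\big)\,d_{k_c}(t).
\]
Lemma~\ref{lem:relay} gives $x(t)=O(1)$, and $A(t)/A(t+1)=1+O(1/N)$. Lemma~\ref{lem:diff} therefore shows that \eqref{eq:relay} holds at time $t$ with $\eta(t)=O(1/N)$. This is less than $1/(4\Lambda)$. So the relays continue to work, and $|\bar y-\xi|\le10^{-5}$.

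\emph{The link.} If the link is on, $z$ moves its heading halfway to that of $h$. Otherwise it keeps its heading. Put $\lambda(t)=\frac12$ in the first case and $\lambda(t)=1$ in the second. While $|q|,|\nu|\le3$, Lemma~\ref{lem:sum} and \eqref{eq:step} give
\begin{equation}\label{eq:link}
q(t+1)=q(t)+\nu(t),\qquad\nu(t+1)=\lambda(t)\nu(t)-\xi(t)-\gamma,
\end{equation}
each up to an error of at most $10^{-4}$. Put $\Psi=q+2\nu$. Up to $3\cdot10^{-4}$,
\begin{equation}\label{eq:psi}
\Psi(t+1)-\Psi(t)=-2\xi(t)-2\gamma+\big(2\lambda(t)-1\big)\nu(t).
\end{equation}

We claim that, as long as the marked gate has been true at all earlier steps, the state at time $4\tau$ satisfies
\begin{equation}\label{eq:inv}
0.1<\nu<0.3,\qquad1<\Psi<2 .
\end{equation}
This holds at time $0$. Suppose that it holds at time $4\tau$ and that the gate is true at step $\tau$. Use the subscripts $0,\dots,4$ for the times $4\tau,\dots,4\tau+4$. Applying \eqref{eq:link} step by step, with all errors below $0.005$, we get
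\[
\begin{array}{c|cccc}
j&0&1&2&3\\\hline
q_j&\Psi_0-2\nu_0&\Psi_0-\nu_0&\Psi_0-1-\nu_0/2&\Psi_0-\frac12-\nu_0/4\\[2pt]
\nu_j&\nu_0&\nu_0/2-1&\nu_0/4+\frac12&\lambda_2(\nu_0/4+\frac12)
\end{array}
\]
and $\nu_4=\frac12\lambda_2(\nu_0/4+\frac12)$. Here we used that $q_0,q_1,q_3>0.39$, so that the link is on at these three times. All entries are less than $3$ in absolute value, and $0.1<\nu_4<0.3$.

If the link is on at $j=2$, then $\Psi_0>1.04$. By \eqref{eq:psi}, $\Psi$ decreases over the four steps by an amount between $0.006$ and $0.01$. If the link is off at $j=2$, then $\Psi_0<1.16$. In this case $\Psi$ gains in addition $\nu_2\in(0.52,0.58)$, so $1.5<\Psi_4<1.75$. In both cases \eqref{eq:inv} holds at time $4\tau+4$.

\emph{Case {\rm(a)}.} The gate is always true, so \eqref{eq:inv} holds for all $\tau$. The graph is connected whenever $t\not\equiv2\pmod4$. The link is off infinitely often, since otherwise $\Psi$ would tend to $-\infty$. By Lemma~\ref{lem:common} and the bound on $\nu$, the spread of all headings is at most $3V(t)$, which tends to zero exponentially. The interval spanned by the headings never expands, so they converge exponentially to a common limit.

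\emph{Case {\rm(b)}.} The preceding analysis applies up to time $4\tau$, where $\tau>T$ is the first step at which the gate is false. From then on $\xi=0$. While the link remains on, \eqref{eq:link} and \eqref{eq:psi} show that $\nu$ stays in $[-0.003,0.3]$, that $\nu(t+1)\le\nu(t)/2-0.0009$, and that $\Psi$ decreases by between $0.0017$ and $0.0023$ per step. Thus $q=\Psi-2\nu$ remains positive for at least $100$ steps. By then $\nu$ is negative, and it stays negative. Eventually there is a first time $t^*$ at which the link is off, and $\theta_z(t^*)<\theta_h(t^*)$. Up to this time $|q|,|\nu|\le3$.

While $z$ is isolated, its heading is constant. Lemma~\ref{lem:sum} and the bound $|\bar y|\le10^{-5}$ show that $\theta_h$ is strictly increasing. By \eqref{eq:step}, every step moves $z$ away from $h$, in a direction within $O(\eps)$ of straight down. The copy lies more than $1.3$ to the left of $z$'s starting point, within a bounded region. All remaining sites other than $h$ lie more than $1.4$ above that point. So $z$ never has a neighbor again, and the induction continues for the other agents. Their headings converge exponentially to a common limit, as in case (a). This limit exceeds $\theta_h(t^*)$, and hence exceeds the heading of $z$.

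In both cases $y(4\tau+1)=-y(4\tau)$ for all $\tau$, so the graph changes infinitely often.
\end{proof}

\subsection{Consequences}

\begin{coro}\label{cor:hard}
Given a rational initial state, it is $\PS$-hard to decide each of the following: whether the state coordinates, whether $\sigma$ is finally jointly connected, and whether $\sigma$ is periodically jointly connected. This remains true if the coordinates have $O(\log n)$ bits, $\sigma(0)$ is connected, and all states within $n^{-4}$ are promised to give the same answer.
\end{coro}
\begin{proof}
All three properties hold in case (a) of Theorem~\ref{thm:main}, and all three fail in case (b).
\end{proof}

A proof of coordination for a particular state often consists of a short certificate, such as an invariant region or a Lyapunov function. The next statement covers all such methods when the certificate can be checked efficiently.

\begin{coro}
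Suppose that a sufficient condition for coordination of rational initial states has certificates of polynomial size that can be verified in polynomial time. If it holds for every such state that coordinates robustly, then $\mathrm{NP}=\PS$.
\end{coro}
\begin{proof}
The state constructed in Theorem~\ref{thm:main} would have a certificate exactly when the computation never accepts.
\end{proof}

The last consequence needs no assumption from complexity theory.

\begin{coro}
{\rm(1)} For some $n$ there is a nonempty open set of initial states that coordinate, although their neighbor-graph changes infinitely often and is disconnected infinitely often.

{\rm(2)} There is $c>0$ such that, for infinitely many $n$, a nonempty open set of initial states has the following property. For $2^{n^c}$ steps at least one of any two consecutive neighbor-graphs is connected, yet the agents do not coordinate.
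\end{coro}
\begin{proof}
For (1), use a machine that never accepts. For (2), use a machine that counts in binary through its available space and then accepts.
\end{proof}

Part (1) holds with open neighborhoods. So an eventually constant, connected neighbor-graph is not necessary for coordination, contrary to the characterization reported in \cite[Section 4]{LW}. Discarding a set of initial states of measure zero does not restore that characterization.

\section{Conclusions and further work}

Li and Wang \cite{LW} reduced coordination to a connectivity property of the switching signal, and asked how to recognize coordination from the initial states. We have shown that, in the noiseless planar model \eqref{eq:pos}--\eqref{eq:head}, recognizing either property is PSPACE-hard. The difficulty is not caused by high-precision data or by ties at the boundary of a neighborhood. It arises because the neighbor-graph can keep computing forever while the headings converge exponentially.

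This is a worst-case result. Our flocks are dense and carefully arranged, and $n$ is a very large polynomial in the size of the computation. The theorem therefore does not conflict with the positive results for random populations \cite{TG,LG,CLG}. The construction also uses arbitrarily small changes of distance, so it does not apply to models with a fixed hysteresis or with persistent noise of fixed size.

Three questions remain. First, we have proved only a lower bound, and we do not know whether coordination is decidable. Second, it would be interesting to know whether hardness persists when every agent has a bounded number of neighbors. Third, all the coordinating trajectories built here are periodically jointly connected. We do not know whether an actual trajectory can be finally jointly connected without being periodically so.

\end{document}
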